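# A RANDOMIZED STRONGLY POLYNOMIAL SIMPLEX METHOD FOR b-MATCHING AND FOR POLYHEDRA WITH SMALL ROWS AND EDGE DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## CONTENTS

1. Introduction
2. Concepts from the Theory of Polyhedra
3. The Perturbed Linear Program
4. The Simplex Method
5. The Number of Pivots
6. Integer Programming in a Graph
7. The Weighted Degree-Constrained Subgraph Problem
8. References

## 1. Introduction

The subject of this paper is the primal simplex method on degenerate linear programs, and the main example is integer programming in an undirected graph. Johnson [14] gave simplex algorithms for network flows and for linear programs in an undirected graph, and controlled degeneracy in Phase I of both. For the integer problem he adjoined odd-set inequalities, but he had to give up basic solutions, and his iteration bound grows with the demands. Edmonds and Johnson [10] later showed that such inequalities describe the integer hull. The integer problem is therefore a linear program, and one can ask for a simplex method that solves it in polynomially many pivots. For network flows this was achieved by Orlin [17]. For matching there are polynomial primal [7] and cutting plane [5] algorithms, but these are not given as primal pivot rules.

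The question will be answered for a much larger class. Consider

$$\text{maximize } c\cdot x \quad\text{subject to}\quad a_j\cdot x\le\beta_j\ \ (j\in J),\qquad x\in\mathbb R^n, \tag{1}$$

where the feasible region $P$ has a vertex. Call the system *$K$-small*, for $K\ge2$, if every $a_j$ is an integer vector of Euclidean length at most $K$, and every edge of $P$ is parallel to a nonzero integer vector of length at most $K$. Nothing else is assumed about $\beta$, $c$, or the subdeterminants.

Theorem 2 shows that every vertex of a $K$-small system has a basis from which a randomized simplex rule solves (1) in an expected $O((nK)^{19})$ pivots. All pivots are counted, and each has a profitable entering variable and a minimum ratio. This covers the Edmonds–Johnson polyhedra with arbitrary demands, capacities and costs. The work per pivot is polynomial in the size of (1), which is exponential for these polyhedra. Theorem 3 removes that cost for maximum weight capacitated $b$-matching started at $x=0$: the expected number of pivots and the work per pivot are both polynomial in the number of edges alone.

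Three restrictions should be kept in mind. The basis at the starting vertex is chosen by the method. Arithmetic and random numbers are exact reals, as is usual in the analysis of parametric rules. The exponents are large, and no gain in speed over combinatorial algorithms is claimed.

The closest earlier work is that of Dadush and Hähnle [8], following [9], [3], [4] and [11]. They bound the diameter of a polyhedron whose normal cones are wide. Lemma 1 below shows that $K$-small systems have wide normal cones, so a polynomial diameter follows from [8]. Their bound on the pivots needed to optimize, however, requires every feasible basis to be well conditioned, and $K$-smallness imposes no such requirement at a degenerate vertex. Kukharenko and Sanità [16] leave a degenerate vertex in few pivots, but not along a prescribed edge. For $0/1$-polytopes, nondegenerate pivots are bounded in [2], and Sanità [20] has obtained polynomial pivot sequences. The polyhedra treated here can be arbitrarily large.

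The rule is the parametric rule of Gass and Saaty [13], combined with a random form of the perturbation of Charnes [6]. The idea that a random right-hand side makes edges long is due to Kelner and Spielman [15]; see also [1]. There the linear program is changed by a finite amount. Here the change is infinitesimal, so every pivot is a pivot of (1) itself.

## 2. Concepts from the Theory of Polyhedra

### Definitions:

**Basis, Ray:** A basis $B$ is a set of $n$ linearly independent rows. It is feasible if the point at which its rows are tight lies in $P$. For $i\in B$, the ray $r_i$ is defined by $a_i\cdot r_i=-1$ and $a_k\cdot r_i=0$ for the other $k\in B$. The basis is optimal if it is feasible and $c\cdot r_i\le0$ for all $i$.

**Pivot:** A pivot chooses $i\in B$ with $c\cdot r_i>0$, moves along $r_i$ as far as feasibility permits, and replaces $i$ by a row $j$ that is then tight and has $a_j\cdot r_i>0$. In terms of slack variables, this is the usual primal simplex pivot. It is degenerate if the step has length zero.

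**Reduced System:** Let $L$ be the subspace parallel to the affine hull of $P$, and let $d=\dim L$. Choose $n-d$ independent rows that are tight on all of $P$, and keep them in every basis. Discard the other rows that vanish on $L$, and project $c$ and the remaining $a_j$ onto $L$. Lengths do not increase, and products with vectors of $L$ do not change. In the reduced system $P$ has full dimension and a basis has $d$ rows. Its pivots are pivots of (1).

Until Theorem 2 we work in the reduced system and identify $L$ isometrically with $\mathbb R^d$. We assume $d\ge2$, since otherwise at most one pivot is needed.

**Cones at a Vertex:** For a vertex $v$, let $J_v$ be the set of tight rows. The tangent cone $T_v=\{r:a_j\cdot r\le0,\ j\in J_v\}$ is generated by the *edge vectors* at $v$, one integer vector of length at most $K$ along each edge leaving $v$. Its polar is the normal cone $N_v$, which is generated by the $a_j$, $j\in J_v$. The cones $N_v$ have disjoint interiors, and the outward normals of the facets of $N_v$ are the edge vectors at $v$.

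**Lemma 1** (a) There is a vector $g$ with $\|g\|\le dK$ and $a_j\cdot g\le-1$ for all $j\in J_v$.

(b) If $B\subseteq J_v$ is a basis and $u=\sum_{i\in B}a_i$, then $\|u\|\le dK$, and $u\cdot r\le-1$ for every edge vector $r$ at $v$.

Proof: Each product $a_j\cdot r$ is a non-positive integer. Let $g$ be the sum of $d$ independent edge vectors. No row is orthogonal to all of them, which gives (a). No edge vector is orthogonal to all rows of $B$, which gives (b). ∎

The next lemma takes the place of a bound on the inverse of a basis.

**Lemma 2** Suppose $a_j\cdot x\le\Lambda$ for all $j\in J_v$, and $a_i\cdot x\ge-\Lambda$ for all $i$ in some basis $B\subseteq J_v$. Then $\|x\|\le3d^2K^3\Lambda$.

Proof: Projection onto $N_v$ gives $x=x'+x''$ with $x'\in N_v$, $x''\in T_v$ and $x'\cdot x''=0$. Write $x'=\sum y_ja_j$ with $y\ge0$. By Lemma 1(a), $\sum y_j\le-g\cdot x'\le dK\|x'\|$. Hence

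$$\|x'\|^2=x'\cdot x\le\Lambda\sum y_j\le dK\Lambda\|x'\|,$$

and so $\|x'\|\le dK\Lambda$. Now write $x''=\sum\mu_r r$ with $\mu\ge0$, the sum being over edge vectors. By Lemma 1(b),

$$\|x''\|\le K\sum\mu_r\le-Ku\cdot x''=K(u\cdot x'-u\cdot x)\le K(d^2K^2\Lambda+d\Lambda).$$

Adding the two bounds proves the lemma. ∎

For a basis $B$, let $\chi(B)=\max_i\|r_i\|$. Note that $K\chi(B)\ge1$.

**Lemma 3** Every vertex $v$ has a basis with $\chi(B)\le6d^2K^3$, and one can be found in polynomial time.

Proof: Start with any basis in $J_v$. While some $j\in J_v$ has $|a_j\cdot r_i|>2$, replace $i$ by $j$. This more than doubles the absolute determinant of the corresponding $n$ rows of (1), which is an integer between $1$ and $K^n$. So the process stops after at most $n\log_2K$ exchanges. Lemma 2 then applies to each $r_i$ with $\Lambda=2$. ∎

From now on $B_0$ is the starting basis, and $\chi=\chi(B_0)$.

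## 3. The Perturbed Linear Program

Replace $\beta$ by $\beta+\varepsilon\xi$, where $\varepsilon>0$ is sufficiently small. At each vertex $v$ define

$$Q_v(\xi)=\{x:\ a_j\cdot x\le\xi_j,\ j\in J_v\}.$$

This polyhedron is non-empty, because it contains large multiples of $g$. For a basis $B$, let $x_B$ solve $a_i\cdot x=\xi_i$, $i\in B$. Then $B$ is feasible for the perturbed system if and only if $B\subseteq J_v$ and $x_B\in Q_v(\xi)$ for some vertex $v$.

Call $\xi$ *regular* if the rows tight at any point of any $Q_v(\xi)$ are independent. For regular $\xi$, the cone generated by the rows of a perturbed feasible basis is a *cell*. The cells belonging to $v$ are the normal cones of the vertices of $Q_v(\xi)$. They cover $N_v$ and have disjoint interiors.

A facet of a cell is a *wall*. It is generated by a set $R$ of $d-1$ rows and corresponds to an edge of $Q_v(\xi)$. If this edge is unbounded, the wall is *outer* and lies in the boundary of $N_v$. Otherwise the wall is *inner*, and the length of the edge is called the *length* of the wall. Whether the edge is bounded depends only on $v$ and $R$.

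The vector $\xi=\xi(\omega)$ will be a linear function of a random $\omega\in\mathbb R^q$. Fix a center $\omega^0$ and put $\ell=\ln(2q)$. Let $\Omega$ and $\Omega'$ be the sets where $\|\omega-\omega^0\|_\infty$ is at most $\ell$ and at most $\ell+1$, respectively. Give the coordinates of $\omega-\omega^0$ independent densities $\frac12e^{-|s|}$. Then $\Omega$ has probability at least $1-qe^{-\ell}=\frac12$.

Such a perturbation is said to have *bound* $\Lambda\ge1$ if four conditions hold.

- **(P1)** $|\xi_j(\omega)|\le\Lambda$ for all $j$ and all $\omega\in\Omega'$.
- **(P2)** $B_0$ is feasible for the perturbed system for all $\omega\in\Omega$.
- **(P3)** $\xi(\omega)$ is regular for almost all $\omega\in\Omega'$.
- **(P4)** For each vertex $v$ and each set $R\subseteq J_v$ of $d-1$ independent rows, there is a $\Delta\in\mathbb R^q$ with $\|\Delta\|_1\le1$ and the following property. If $\omega\in\Omega$ and $R$ is tight at some point of $Q_v(\xi(\omega))$, then $Q_v(\xi(\omega+\Delta))$ has a point at which $R$ is tight and every other row has slack at least $1/\Lambda$.

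**Lemma 4** Take one coordinate for each row, and let $\xi=\omega$. Let $\omega^0_j$ be $0$ for $j\in B_0$ and $2dK\chi\ell$ otherwise. This perturbation has bound $\Lambda=4dK\chi\ell+d^2K^2$.

Proof: (P1) follows from $\ell+1\le2\ell$. For $\omega\in\Omega$ we have $x_{B_0}=-\sum_{i\in B_0}\xi_ir_i$, so $a_j\cdot x_{B_0}\le dK\chi\ell\le\xi_j$ for $j\notin B_0$. This is (P2). A dependency among tight rows forces $\xi$ into one of finitely many hyperplanes, which gives (P3).

For (P4), take $g$ from Lemma 1. Put $\Delta_j=a_j\cdot g/\Lambda$ for $j\in R$ and $\Delta_j=0$ otherwise, so that $\|\Delta\|_1\le d^2K^2/\Lambda\le1$. If $R$ is tight at $x$, then $x+g/\Lambda$ is the required point. ∎

## 4. The Simplex Method

Let $u_0=\sum_{i\in B_0}a_i$, and let $Z_0$ be the open unit cube $\sqrt d\,\chi u_0+(0,1)^d$. Every $w\in Z_0$ has $w\cdot r_i<0$ for the rays of $B_0$, and

$$\|w\|\le M:=2d^{3/2}K\chi. \tag{2}$$

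To begin, draw $\omega$ repeatedly until it lies in $\Omega$. Independently, draw $w$ uniformly from $Z_0$. Set $B=B_0$.

### Perturbed Parametric Algorithm

**Step 1:** Compute $c\cdot r_i$ and $w\cdot r_i$ for $i\in B$. If $c\cdot r_i\le0$ for all $i$, the basis is optimal.

**Step 2:** Among the rows with $c\cdot r_i>0$, choose $i$ minimizing $t_i=-w\cdot r_i/c\cdot r_i$.

**Step 3:** If no row has $a_j\cdot r_i>0$, the objective is unbounded. Otherwise let $j$ be the row that first blocks movement along $r_i$ in the perturbed system.

**Step 4:** Replace $i$ by $j$ and return to step 1.

The number $\varepsilon$ can be kept symbolic. Step 3 is then the ordinary ratio test, with ties broken by one additional right-hand side $\xi$.

**Lemma 5** With probability one, every iteration is a pivot of (1), and the number of pivots is at most the number of walls crossed by the half-line $w+tc$, $t\ge0$.

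Proof: The ray chosen is profitable. Since $\varepsilon$ is small, the row chosen in step 3 has minimum ratio in (1) as well.

With probability one, $\xi$ is regular and the half-line meets no subspace spanned by $d-2$ rows. It starts in the interior of the cell of $B_0$. The cell of $B$ is $\{p:p\cdot r_i\le0,\ i\in B\}$, so step 2 finds the wall through which the half-line leaves this cell, and it leaves at a relative interior point of that wall. Since $a_j\cdot r_i>0$, the new cell has the same wall and lies on its other side. The half-line therefore enters the interior of the new cell. It crosses no wall twice. ∎

## 5. The Number of Pivots

We first bound the area of the walls in a unit cube. Area means $(d-1)$-dimensional volume. The tool is the fact that the outward unit normals of a polytope, weighted by the areas of its facets, sum to zero. Part (a) below is a form of the surface area arguments of [3] and [8]. Part (b) accounts for the degenerate pivots.

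**Lemma 6** Let $\xi$ be regular, with all $|\xi_j|\le\Lambda$, and let $Z$ be any open unit cube. Then

$$\text{(a)}\ \sum_{F\text{ outer}}\operatorname{area}(F\cap Z)\le2d^2K^2,\qquad 
\text{(b)}\ \sum_{F\text{ inner}}\operatorname{length}(F)\operatorname{area}(F\cap Z)\le12d^4K^5\Lambda .$$

In (a), a wall is counted once for each vertex to which it belongs.

Proof: Suppose $N_v$ meets $Z$, and take $u$ from Lemma 1(b). Consider the polytope $N_v\cap\overline Z$. A facet that meets $Z$ has outward normal $r/\|r\|$ for an edge vector $r$, and $u\cdot r/\|r\|\le-1/K$. The remaining facets lie in the boundary of $Z$, and their unit normals have product at most $dK$ with $u$. So the facets of the first kind have at most $dK^2$ times the area of those of the second kind. Summed over $v$, the facets of the second kind have area at most $2d$. This proves (a).

For each cell meeting $Z$, with basis $B$, multiply the weighted normals of its intersection with $\overline Z$ by $x_B$. The sum of all these products is zero.

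Consider an inner wall between the cells of $B$ and $B'$, with unit normal $\nu$ pointing out of the cell of $B$. Then $x_{B'}-x_B=\operatorname{length}(F)\,\nu$. So this wall contributes $-\operatorname{length}(F)\operatorname{area}(F\cap Z)$.

All other contributions come from outer walls and from the boundary of $Z$. Their total area is at most $2d^2K^2+2d\le4d^2K^2$. By Lemma 2, $\|x_B\|\le3d^2K^3\Lambda$. This proves (b). ∎

**Lemma 7** For a perturbation with bound $\Lambda$, and $\omega$ drawn as in the algorithm, the expected total area of the walls in a fixed open unit cube $Z$ is at most

$$S:=70d^4K^6\Lambda^2.$$

Proof: Fix a pair $(v,R)$ that can give an inner wall, and use the distribution of $\omega$ before conditioning on $\Omega$. Let $\mathcal E$ be the event that $\omega\in\Omega$ and this wall is present. Let $\mathcal E'$ be the event that $\omega\in\Omega'$ and the wall is present with length at least $1/(K\Lambda)$.

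A point with slack $1/\Lambda$ in all rows outside $R$ can move a distance $1/(K\Lambda)$ along the edge. So (P3) and (P4) give $\mathcal E+\Delta\subseteq\mathcal E'$, apart from a null set. Translation by $\Delta$ changes the density by a factor of at most $e$. Hence

$$\Pr(\text{wall present}\mid\Omega)\le2\Pr(\mathcal E)\le2e\Pr(\mathcal E').$$

The area of the cone of $R$ within $Z$ does not depend on $\omega$. Multiply by this area and sum over $(v,R)$. By (P1) and Lemma 6(b), the inner walls have expected area at most $2e\cdot K\Lambda\cdot12d^4K^5\Lambda$. Adding Lemma 6(a) gives the bound. ∎

The half-line is infinite, and $c$ is arbitrary. The next lemma shows that walls can be crossed on only a few scales of $t$. Its proof is the counting argument of Goemans, reported by Radzik [19].

Put $H=K^n$. The normal of any possible wall is a vector of $L$ orthogonal to $n-1$ independent rows of (1). By Cramer's rule and Hadamard's inequality, it can be taken integral with length at most $H$. Walls parallel to $c$ are not crossed. For every other possible wall, fix a multiple $r\in\mathbb Z^n$ of this normal with $H\le\|r\|\le2H$ and $c\cdot r>0$. Say that the wall has *class* $k\in\mathbb Z$ if $2^k\le c\cdot r<2^{k+1}$.

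**Lemma 8** Only $O(n^2\log K)$ classes are non-empty.

Proof: Choose one vector $r$ from each non-empty class with $k$ even, and suppose there are $s$ of them. In increasing order, each value $c\cdot r$ is more than twice the preceding one. So the $2^s$ subset sums of these vectors are distinct. They are integer vectors with entries at most $2sH$ in absolute value, whence $2^s\le(4sH+1)^n$. Therefore $s=O(n\log(nH))=O(n^2\log K)$. The odd classes are treated in the same way. ∎

**Theorem 1** Let (1) be $K$-small, and let the perturbation have bound $\Lambda$ for the feasible basis $B_0$. Then the algorithm solves the reduced system in an expected

$$O\big(n^2d^{11/2}K^7\Lambda^2\chi\log K\big)$$

pivots.

Proof: Fix $\omega$ and a wall $F$ with unit normal $\nu$, where $c\cdot\nu>0$. The map $(p,t)\mapsto p-tc$ on $F\times[0,\infty)$ is one-to-one and has Jacobian $c\cdot\nu$. So the probability that the half-line crosses $F$ is

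$$(c\cdot\nu)\int_0^\infty\operatorname{area}\big(F\cap(Z_0+tc)\big)\,dt.$$

If $F$ has class $k$, then $2^{k-1}/H\le c\cdot\nu\le2^{k+1}/H$. A crossing occurs at $t=-w\cdot\nu/c\cdot\nu$. By (2), the integrand therefore vanishes for $t>MH/2^{k-1}$.

Sum over the walls of class $k$, take the expectation over $\omega$, and apply Lemma 7 to each cube $Z_0+tc$. The expected number of crossings in this class is at most

$$\frac{2^{k+1}}H\cdot\frac{MH}{2^{k-1}}\cdot S=4MS.$$

Lemmas 5 and 8 complete the proof. ∎

**Theorem 2** Let (1) be $K$-small, and let $v$ be any vertex of $P$. There is a basis at $v$, independent of $c$, from which a randomized rule reaches an optimal basis or a profitable unbounded edge in an expected $O((nK)^{19})$ pivots. The expected number of arithmetic operations is polynomial in $n$, $K$ and $|J|$.

Proof: Among rows with the same $a_j$, use only one with the least $\beta_j$. At most $(2K+1)^n$ rows remain, so $\ell=O(n\log K)$. Lemmas 3 and 4 give $\chi=O(d^2K^3)$ and $\Lambda=O(d^3K^4\ell)$. The bound of Theorem 1 becomes $O(n^{35/2}K^{18}\log^3K)$.

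If $d=n$, or if the objective is unbounded, this is all. Otherwise we have an optimal vertex, but one of the $n-d$ permanent rows may have a profitable ray. We finish by an argument of Fukuda and Terlaky [12].

In the original system, write $c=\sum y^*_ja_j$, where $y^*\ge0$ is supported on at most $n$ tight rows. The current basis gives a second representation $y$, with $y_i=-c\cdot r_i$ for $i\in B$. If $y\ge0$, the basis is optimal. If not, move $y^*$ toward $y$ as far as it stays non-negative. Then some $i\in B$ has $y^*_i=0$ and $y_i<0$, so

$$0<c\cdot r_i=\sum_{j\notin B}y^*_j\,a_j\cdot r_i.$$

Hence some $j\notin B$ has $y^*_j>0$ and $a_j\cdot r_i>0$. Replacing $i$ by $j$ is a degenerate pivot, and it reduces the number of positive $y^*_j$ outside the basis. At most $n$ such pivots occur.

When $d<n$, the permanent rows and the first $y^*$ are found from linear programs whose matrices have entries bounded by $K$. The algorithm of Tardos [23] solves these within the stated number of operations. ∎

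**Corollary 1** Suppose $P$ is a polytope with vertices in $\{0,1,\dots,k\}^n$, and the $a_j$ are integer vectors with entries at most $k$ in absolute value. Then Theorem 2 holds with a pivot bound polynomial in $n$ and $k$.

Proof: Differences of adjacent vertices serve as edge vectors, so the system is $2k\sqrt n$-small. ∎

## 6. Integer Programming in a Graph

Let $A$ be an integer matrix with $n$ columns, each having absolute sum at most $2$. Let $b$ be integer, and let each $\alpha_e$ be a positive integer or $+\infty$. The problem is

$$\text{maximize } c\cdot x\quad\text{subject to}\quad Ax=b,\quad0\le x\le\alpha,\quad x\text{ integer}. \tag{3}$$

It includes the integer program of [14, section 9], with its slack and artificial columns and with any objective.

For a set $W$ of rows, let $\delta(W)$ be the set of columns whose entries in $W$ have odd sum. Edmonds and Johnson [10] (see [21, Chapter 36]) proved that the convex hull of the solutions of (3) is described by $Ax=b$, $0\le x\le\alpha$, and the *blossom inequalities*

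$$\sum_{e\in\delta(W)\setminus F}x_e+\sum_{e\in F}(\alpha_e-x_e)\ge1, \tag{4}$$

taken over all $W$ and all $F\subseteq\delta(W)$ for which $b(W)+\alpha(F)$ is finite and odd. The following lemma is the classical decomposition into alternating paths.

**Lemma 9** Every edge of this convex hull is parallel to a vector with entries $0,\pm1,\pm2$.

Proof: Let $x$ be a vertex, and let $x'$ be another integer point on an edge at $x$. Take $|x'_e-x_e|$ copies of column $e$, each multiplied by the sign of $x'_e-x_e$. A copy has at most two signed ends. Since $A(x'-x)=0$, the positive ends in each row can be paired with the negative ends. This splits the copies into walks, each with sum zero.

If a walk traverses two copies of one column in the same direction, the part from the first copy to just before the second is a closed walk and can be split off. So we may assume that each walk uses each column at most twice.

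Thus $x'-x$ is a sum of vectors $h$ with entries $0,\pm1,\pm2$, such that $Ah=0$ and $x+h$ lies coordinatewise between $x$ and $x'$. Every $x+h$ is a solution of (3). Since $x'-x$ spans an extreme ray of the tangent cone, every $h$ is parallel to it. ∎

**Corollary 2** Consider the linear program given by $Ax=b$, $0\le x\le\alpha$ and (4). Every vertex has a basis from which the rule of Theorem 2 solves it in an expected number of pivots polynomial in $n$, whatever $b$, $\alpha$ and $c$ may be.

Proof: Write each equation as two inequalities. By Lemma 9, the system is $2\sqrt n$-small. ∎

## 7. The Weighted Degree-Constrained Subgraph Problem

Lemma 4 draws one random number for each blossom inequality. In this section, polynomially many random numbers are made to serve, in such a way that the ratio test becomes a minimum cut problem.

Let $G=(V,E)$ be an undirected graph with $m$ vertices and $n\ge2$ edges, having no loops or isolated vertices. Then $m\le2n$. Let $b$ and $\alpha$ be positive integer vectors. We maximize $c\cdot x$ over the integer $x$ with $0\le x\le\alpha$ and $x(\delta(v))\le b_v$, where $\delta$ now denotes an edge cut in $G$.

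The quantities $x_e$, $\alpha_e-x_e$ and $b_v-x(\delta(v))$ will be called *elementary slacks* and denoted $z_k$. For non-empty $W\subseteq V$ and $F\subseteq\delta(W)$, let $D(W,F)$ consist of

- the slacks $b_v-x(\delta(v))$ for $v\in W$;
- the slacks $x_e$ for $e\in\delta(W)\setminus F$;
- the slacks $\alpha_e-x_e$ for $e\in F$.

By section 6, the integer hull is

$$z_k\ge0\ \text{ for all }k,\qquad z(D(W,F))\ge1\ \text{ whenever } b(W)+\alpha(F)\text{ is odd}. \tag{5}$$

In terms of $x$, a blossom row reads $2x(E[W])+2x(F)\le b(W)+\alpha(F)-1$, where $E[W]$ is the set of edges inside $W$. Rows with zero left side are omitted.

The polytope contains $0$ and the unit vectors, so $d=n$. By Lemma 9, the system is $2\sqrt n$-small. At $x=0$ only the rows $x_e\ge0$ are tight. They form $B_0$, and $\chi=1$.

Adjoin a new vertex $o$. Let $\partial W$ be the set of all pairs from $V\cup\{o\}$ with exactly one member in $W$. The vector $\omega$ has a coordinate $\omega_k$ for each elementary slack, a coordinate $\omega_{uv}$ for each pair, and one further coordinate $\omega_*$. Define

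$$\xi_k=\omega_k,\qquad \xi_{W,F}=\omega(D(W,F))+\omega(\partial W)+\omega_*. \tag{6}$$

Every coordinate of the center is $\ell+2$, so all coordinates are at least $1$ on $\Omega'$. With $\tilde z_k=z_k+\varepsilon\omega_k$, the perturbed system is

$$\tilde z\ge0,\qquad \tilde z(D(W,F))+\varepsilon\,\omega(\partial W)\ge1-\varepsilon\omega_*. \tag{7}$$

The omitted rows satisfy (7) strictly.

Following Padberg and Rao [18], form a network $G^+$. Subdivide each edge $e=uv$ by a node $e$. Give the link $ue$ the perturbed slack of $x_e$ as its capacity, and the link $ev$ that of $\alpha_e-x_e$. Join each $v\in V$ to $o$ by a link whose capacity is the perturbed degree slack. For each pair $u,v$ from $V\cup\{o\}$, add a link of capacity $\varepsilon\omega_{uv}$.

Label node $e$ with $\alpha_e$. Label $v\in V$ with $b_v$ plus the $\alpha_e$ of the edges whose second end is $v$. A node set not containing $o$ is *odd* if its labels have odd sum.

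**Lemma 10** Let $\omega\in\Omega'$ and $\tilde z\ge0$.

(a) The blossom rows of (7) hold if and only if every odd set has cut capacity at least $1-\varepsilon\omega_*$.

(b) The slacks of two different blossom rows with the same $W$ have sum at least $2\varepsilon$.

(c) At a solution of (7), the tight blossom rows have distinct sets $W$, and any two of these sets are disjoint or nested.

Proof: Suppose a node set $X$ cuts at most one of the two links of each edge. Put $W=X\cap V$, and let $F$ be the set of edges whose second link is cut. Then $X$ has the parity of $b(W)+\alpha(F)$, and its capacity is the left side of the blossom row in (7). Every pair $(W,F)$ arises in this way. A set that cuts both links of an edge $e$ has capacity at least $\alpha_e\ge1$. This proves (a).

For two rows $(W,F)$ and $(W,F')$, the number $\alpha(F\triangle F')$ is even and positive. Each edge of $F\triangle F'$ has one of its two slacks in each row. Hence $\tilde z(D(W,F))+\tilde z(D(W,F'))\ge2$, which gives (b). It also shows that tight rows have distinct sets $W$.

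Suppose two tight rows have sets $W,W'$ that are neither disjoint nor nested, and let $X,X'$ be their node sets. Either $X\cap X'$ and $X\cup X'$ are both odd, or $X\setminus X'$ and $X'\setminus X$ are both odd.

In the first case, the two new cuts have smaller total capacity than $X$ and $X'$, because links of positive capacity join $W\setminus W'$ to $W'\setminus W$. In the second case the same is true, because such links join $W\cap W'$ to $o$. Either case contradicts (a). ∎

The next lemma shows that the pair coordinates can move the tight blossom rows independently, while raising all other sets. The random cyclic order in its proof comes from the theory of tree metrics [22].

**Lemma 11** Let $\mathcal L$ be a family of non-empty subsets of $V$, any two disjoint or nested. For $W\in\mathcal L$, let $\gamma_W$ be given with $|\gamma_W|\le m+n$. Then there are numbers $\Delta_{uv}$ and $\Delta_*$, of total absolute value $O(n^3)$, such that $\Delta(\partial W)+\Delta_*$ equals $\gamma_W$ for $W\in\mathcal L$ and is at least $1$ for every other non-empty $W\subseteq V$.

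Proof: Take a tree with leaves $V\cup\{o\}$ and all other degrees three, in which each member of $\mathcal L$ is the set of leaves on one side of an edge. Call the side of an edge not containing $o$ a *split*. There are $2m-1$ splits, and they form a maximal disjoint-or-nested family. Put $\gamma_W=1$ for the splits outside $\mathcal L$.

Choose a plane drawing of the tree uniformly at random, and let $\pi_{uv}$ be the probability that $u$ and $v$ are consecutive in the cyclic order of the leaves. Then $\sum\pi_{uv}=m+1$, and $\pi(\partial W)$ is the expected number of times the cyclic order enters or leaves $W$. For a split this number is $2$.

For any other non-empty $W\subseteq V$, maximality gives a tree edge that has, on each side, a leaf in $W$ and a leaf outside $W$. Reflecting one side pairs off the drawings. In one drawing of each pair, these four leaves alternate in and out of $W$. Hence $\pi(\partial W)\ge3$.

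For a tree edge $f$, choose leaves $a,a'$ on one side whose connecting path passes through that end of $f$. If that end is a leaf, take $a=a'$ to be this leaf. Choose $h,h'$ on the other side in the same way. Let $\eta^f$ give weight $\frac12$ to each of $ah$ and $a'h'$, and weight $-\frac12$ to each of $aa'$ and $hh'$, ignoring a pair with equal members.

The first two paths cover $f$ twice, and otherwise cover exactly the edges of the last two paths. So $\eta^f(\partial W)$ is $1$ on the split of $f$ and $0$ on all other splits. Also $|\eta^f(\partial W)|\le1$ for every $W$.

Let $C=2m(m+n)+1$, and write $\gamma_f$ for the value assigned to the split of $f$. Then $\Delta=C\pi+\sum_f\gamma_f\eta^f$ and $\Delta_*=-2C$ have the required properties. ∎

**Lemma 12** The perturbation (6) has a bound $\Lambda=O(n^3)$.

Proof: There are $q=O(n^2)$ coordinates, each at most $2\ell+3$ on $\Omega'$. This gives (P1). Condition (P2) holds because only $B_0$ is tight at $x=0$.

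Let $x$ be a point of $Q_{\bar x}(\xi)$, where $\bar x$ is a vertex of the polytope. Then $\bar x+\varepsilon x$ satisfies (7) for small $\varepsilon$, so Lemma 10(c) applies to the rows tight at $x$. By Lemma 11, the forms $\xi_j(\omega)$ of these rows are linearly independent. A dependency among the rows themselves would therefore put $\omega$ in one of finitely many hyperplanes. This is (P3).

For (P4), we may assume that $R$ is tight at such a point for some $\omega\in\Omega$. Let $\mathcal L$ be the family of sets $W$ of its blossom rows. Put $\Delta_k=0$ if the elementary row $k$ is in $R$, and $\Delta_k=1$ otherwise. Apply Lemma 11 with $\gamma_W=-\Delta(D(W,F))$ for each $(W,F)\in R$. Divide the whole vector $\Delta$ by a sufficiently large $\Lambda=O(n^3)$, so that $\|\Delta\|_1\le1$. This vector depends only on $R$.

Replace $\omega$ by $\omega+\Delta$ and keep the point $x$. The rows of $R$ stay tight. The other elementary rows gain slack $1/\Lambda$, and the blossom rows with $W\notin\mathcal L$ gain at least $1/\Lambda$. Each remaining row has the same $W$ as a row of $R$. By Lemma 10(b), its slack in $Q_{\bar x}$ is at least $2$. ∎

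**Theorem 3** Started at $x=0$ with the perturbation (6), the algorithm reaches an optimal basis of the capacitated $b$-matching program (5) in an expected $O(n^{17}\log n)$ pivots. Each pivot takes a number of arithmetic operations polynomial in $n$. Neither bound depends on $b$, $\alpha$ or $c$.

Proof: The pivot bound is Theorem 1 with $d=n$, $K=2\sqrt n$, $\chi=1$ and $\Lambda=O(n^3)$.

A definite value of $\varepsilon$ can be used. At a basic solution, a perturbed slack has the form $s+\varepsilon s'$. By Cramer's rule, $s=0$ or $|s|\ge K^{-n}$, and $|s'|\le2n\Lambda K^n$. So any $\varepsilon<1/(2n\Lambda K^{2n})$ is small enough.

Steps 1, 2 and 4 involve only the $n$ rows of the basis. For step 3, first find the largest step $\theta_0$ allowed by the elementary rows. On $[0,\theta_0]$, the $O(n^2)$ capacities of $G^+$ are non-negative affine functions of the step $\theta$.

Starting at $\theta_0$, compute a minimum odd cut, which takes strongly polynomial time [18]. If its capacity is below $1-\varepsilon\omega_*$, reduce $\theta$ until that cut is tight, and repeat. This is Newton's method for a linear fractional problem over $0/1$ vectors of length $O(n^2)$. By Radzik [19], the number of repetitions is polynomial in that length. By Lemma 10(a), the last cut used gives the blocking row. If no cut is used, the blocking row is elementary. ∎

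Every basic solution met in Theorem 3 is an integer solution, and the final basis supplies the dual variables that prove it optimal.

## REFERENCES

1. Bach, E., A.E. Black, S. Huiberts, and S. Kafer, "Beyond Smoothed Analysis: Analyzing the Simplex Method by the Book," arXiv:2510.21613, 2025.
2. Black, A.E., J.A. De Loera, S. Kafer, and L. Sanità, "On the Simplex Method for 0/1 Polytopes," arXiv:2111.14050, 2021.
3. Bonifas, N., M. Di Summa, F. Eisenbrand, N. Hähnle, and M. Niemeier, "On Sub-determinants and the Diameter of Polyhedra," Discrete Comput. Geom., 52(2014), 102-115.
4. Brunsch, T. and H. Röglin, "Finding Short Paths on Polytopes by the Shadow Vertex Algorithm," Proc. ICALP, 2013.
5. Chandrasekaran, K., L.A. Végh, and S. Vempala, "The Cutting Plane Method is Polynomial for Perfect Matchings," Math. Oper. Res., 41(2016), 23-48.
6. Charnes, A., "Optimality and Degeneracy in Linear Programming," Econometrica, 20(1952), 160-170.
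7. Cunningham, W.H. and A.B. Marsh, "A Primal Algorithm for Optimum Matching," Math. Programming Study, 8(1978), 50-72.
8. Dadush, D. and N. Hähnle, "On the Shadow Simplex Method for Curved Polyhedra," Discrete Comput. Geom., 56(2016), 882-909.
9. Dyer, M. and A. Frieze, "Random Walks, Totally Unimodular Matrices, and a Randomised Dual Simplex Algorithm," Math. Programming, 64(1994), 1-16.
10. Edmonds, J. and E.L. Johnson, "Matching: A Well-Solved Class of Integer Linear Programs," Combinatorial Structures and Their Applications, Gordon and Breach, New York, 1970, 89-92.
11. Eisenbrand, F. and S. Vempala, "Geometric Random Edge," Math. Programming, 164(2017), 325-339.
12. Fukuda, K. and T. Terlaky, "On the Existence of a Short Admissible Pivot Sequence for Feasibility and Linear Optimization Problems," Pure Math. Appl., 10(1999), 431-447.
13. Gass, S. and T. Saaty, "The Computational Algorithm for the Parametric Objective Function," Naval Res. Logist. Quart., 2(1955), 39-45.
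14. Johnson, E.L., "Programming in Networks and Graphs," ORC 65-1, Operations Research Center, University of California, Berkeley, 1965.
15. Kelner, J.A. and D.A. Spielman, "A Randomized Polynomial-Time Simplex Algorithm for Linear Programming," Proc. STOC, 2006, 51-60.
16. Kukharenko, K. and L. Sanità, "On the Number of Degenerate Simplex Pivots," Proc. IPCO, 2024.
17. Orlin, J.B., "A Polynomial Time Primal Network Simplex Algorithm for Minimum Cost Flows," Math. Programming, 78(1997), 109-129.
18. Padberg, M.W. and M.R. Rao, "Odd Minimum Cut-Sets and b-Matchings," Math. Oper. Res., 7(1982), 67-80.
19. Radzik, T., "Newton's Method for Fractional Combinatorial Optimization," Proc. FOCS, 1992, 659-669.
20. Sanità, L., "Polynomial Sequences of Simplex Pivots on 0/1-Polytopes," arXiv:2611.26830, 2026.
21. Schrijver, A., Combinatorial Optimization: Polyhedra and Efficiency, Springer, Berlin, 2003.
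22. Semple, C. and M. Steel, "Cyclic Permutations and Evolutionary Trees," Adv. Appl. Math., 32(2004), 669-680.
23. Tardos, É., "A Strongly Polynomial Algorithm to Solve Combinatorial Linear Programs," Operations Research, 34(1986), 250-256.
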